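# Marginal Empirical Likelihood Screening in Ultrahigh Dimensional Additive Models without Smoothness: Optimal Signal Exponents under q > 2 Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study sure screening in additive models with no smoothness condition and no condition on the law of the covariates. The response has a known bound on a moment of order $q>2$, and the errors may be arbitrarily heteroscedastic. The marginal signal of a covariate is measured on its best $k$ intervals. Let $e^{-L}$ be the error probability allowed per covariate, where $\ln n\le L\le cn$, and put $\bar n=n/L$ and $\bar k=\max(1,k/L)$. We construct a marginal empirical likelihood statistic that, without knowing $k$, separates marginally null covariates from signals of order
$$
\bar k^{1/4}\bar n^{-1/2}+(\bar k^{\alpha}/\bar n)^{1-1/\min(q,6)},\qquad \alpha=\max\{4/5,\;2q/(3q-2)\}.
$$
For $k\ge2$, this level (capped at one) is optimal up to a constant when $q\ge4$, and up to a factor $n^{o(1)}$ when $2<q<4$. The optimal exponents therefore change at four moments and again at six.

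**Keywords:** marginal empirical likelihood; sure screening; additive model; heavy tails; minimax rate

**2020 Mathematics Subject Classification:** Primary 62G10; Secondary 62G08, 62C20

## §1. Introduction

When the number $p$ of covariates is exponentially large in a power of the sample size $n$, a regression analysis usually begins by discarding covariates that show no marginal relation with the response. Fan and Lv [2] introduced this sure screening step for linear models, and Fan et al. [3] extended it to additive models. Chang et al. [4] based the screening on empirical likelihood, and later gave a local version for nonparametric models [5].

Our starting point is the sure screening theorem of Zhang et al. [1] for empirical likelihood ratios built from $N$ B-splines. It assumes marginal projections of Hölder smoothness $d>1/2$ and exponential-type tails. It also requires an $L_1$ signal of order $N^{1/2}n^{-\kappa}$ with $\kappa<d/(2d+1)$, and it does not control false selections. The results in [3, 5] do control them, but need regular covariate densities as well as smoothness and exponential-type tails. Optimal selection and detection rates for additive models are known for Gaussian noise and smooth components [6, 7]. A recent nearest-neighbour approach to conditional mean screening is given in [8].

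Once smoothness is dropped, the closest result that we know concerns two-sample testing. Diakonikolas et al. [9] showed that detecting a discrepancy $\delta$ spread over $k$ intervals takes of order $k^{1/2}\delta^{-2}+k^{4/5}\delta^{-6/5}$ observations. In regression terms, this is the case of a binary response and a fixed error probability. The optimal dependence on the error probability for distributions on a finite set was found in [11]. Neither result covers an unbounded response whose conditional law, under the null hypothesis, is restricted only through its mean.

In this paper we treat that problem under a moment bound of any order $q>2$. Theorems 1 and 2 give sure screening and false selection control at the level stated in the abstract. Theorem 4 shows that this level is optimal up to a constant for $q\ge4$, and in its exponents for $2<q<4$. Six moments give the same rate as a bounded response. Below six moments the exponent of $n$ changes, and below four the exponent $\alpha$ changes as well.

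Under the assumptions of [1], with a centred response, we obtain both error probabilities at most $\exp(-cNn^{1-2\kappa})$ per covariate. Any moment of order $q>2$ suffices for this, and the exponent is optimal. For some parameters the exponent printed in [1] is larger. Example 5 explains the discrepancy and shows that no rule that discards null covariates can attain the larger exponent.

Several ingredients are borrowed. The interval distance and its multiscale decomposition follow [9, 10]. From [9] we also take three ideas: a cubic lower bound for the contribution of a short interval, alternatives on which pairs of observations are uninformative, and a Ramsey reduction to ranks. The bounded-multiplier form of empirical likelihood [12] is that of Honda and Takemura [13]. We also use the median of means [14], random-sign alternatives [15], and polynomial matching of Poisson mixtures as in [16, 17]. The devices introduced here for unbounded responses are variance-weighted knots, a response-weighted cubic score, and a recursive lower bound construction over increasing response magnitudes.

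Section 2 presents the statistic and the main results. Section 3 summarizes the algorithm, and Section 4 gives two analytical examples. All proofs are in Section 5.

## §2. Marginal Empirical Likelihood on Data-Driven Partitions

### 2.1 Models and Notation

We observe $n\ge3$ independent copies $(\boldsymbol x_i,Y_i)$ of $(\boldsymbol x,Y)$, where $\boldsymbol x=(X_1,\ldots,X_p)$ and
$$
Y=\mu+\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad \mathsf E(\varepsilon\mid\boldsymbol x)=0,\quad \mathsf Em_j(X_j)=0. \tag{1}
$$
The law of $\boldsymbol x$ is arbitrary. Let $\mathscr M_*$ be the set of indices of the nonzero components, and let $s=|\mathscr M_*|$. With $f_j(X_j)=\mathsf E(Y\mid X_j)-\mu$, define
$$
D_j(k)=\sup\sum_{a=1}^k\big|\mathsf E[f_j(X_j)1(X_j\in A_a)]\big|,
$$
where the supremum is over disjoint intervals $A_1,\ldots,A_k$. If $f_j$ has fewer than $k$ sign changes, then $D_j(k)=\mathsf E|f_j(X_j)|$, which is the signal used in [1].

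For $q\in(2,\infty]$ put
$$
r=q\wedge6,\qquad r_0=q\wedge4,\qquad \alpha=\frac{2r_0}{3r_0-2},\qquad h=1\wedge(3-r/2).
$$
Given $L\ge\ln n$, write $\bar n=n/L$, $\bar k=1\vee(k/L)$ and
$$
\rho(k)=\frac{\bar k^{1/4}}{\bar n^{1/2}}+\Big(\frac{\bar k^\alpha}{\bar n}\Big)^{1-1/r}. \tag{2}
$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$.

### 2.2 Marginal Empirical Likelihood Methodology

Let $\sigma$ be an upper bound for $\|Y-\mu\|_q$. Let $m$ be the largest power of two with $5m\le n$, and put $\bar m=m/L$. Take five disjoint folds $\mathscr I_0,\ldots,\mathscr I_4$ of size $m$. Split $\mathscr I_0$ into $\lceil16L\rceil$ equal groups, discarding any remainder, and let $\hat\mu$ be the median of the group means of $Y$. Set $Z_i=(Y_i-\hat\mu)/(2\sigma)$.

Fix $j$. Only the order of the $X_{ij}$ will be used, and ties are broken by independent uniform labels. Give the point $X_{ij}$, $i\in\mathscr I_1$, the weight
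$$
w_i=1+\min(Z_i^2,\bar m).
$$
For each power of two $K\in[L,m]$, cut the line at the weighted lower quantiles of orders $1/K,\ldots,(K-1)/K$. This gives a partition $\mathscr P_K$ into $K$ right-closed cells, some possibly empty. Each cell of $\mathscr P_K$ is the union of two cells of $\mathscr P_{2K}$.

For $l=2,3$ let $S_l(A)=\sum_{i\in\mathscr I_l}Z_i1(X_{ij}\in A)$. Each $K$ gives a family of quadratic scores
$$
g_I=\frac{S_2(I)S_3(I)}{\Gamma_K}\quad(I\in\mathscr P_K),\qquad \Gamma_K=\frac m{\sqrt{KL}}+\bar m^{2/r_0}. \tag{3}
$$
A signal may cancel within the finest cells. To detect it, each power of two $M\in[1,\bar m^{1/r}]$ gives a family of cubic scores
$$
g_I=\frac1{\Gamma'_M}\sum_{i\in\mathscr I_4:\,X_{ij}\in I}(|Z_i|\wedge M)\,S_2(I_i)S_3(I_i)\quad(I\in\mathscr P_m),\qquad \Gamma'_M=M^h\bar m^{2/r_0}, \tag{4}
$$
where $I_i$ is the part of $I$ to the left of $X_{ij}$.

Let $\psi(x)=(-1)\vee(x\wedge1)$. For a family of $K$ scores define
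$$
\ell=-2\ln\sup\Big\{\prod_IK\omega_I:\ \omega_0,\omega_I\ge0,\ \omega_0+\sum_I\omega_I=1,\ \sum_I\omega_I\psi(g_I)\le2\omega_0\Big\}.
$$
This is the empirical likelihood ratio for a nonpositive mean, with an additional support point at $-2$. Its dual form is
$$
\ell=2\max_{0\le\lambda\le1/2}\sum_I\ln\{1+\lambda\psi(g_I)\}. \tag{5}
$$
Indeed, feasible weights satisfy $\sum_I\omega_I\{1+\lambda\psi(g_I)\}\le1$, so the arithmetic–geometric mean inequality gives one direction. Equality holds for $\omega_I=1/[K\{1+\lambda\psi(g_I)\}]$ at the maximizing $\lambda$.

Let $\ell_j$ be the largest value of (5) over all the families (3) and (4). We select
$$
\widehat{\mathscr M}_{\gamma_n}=\{j:\ell_j\ge\gamma_n\}.
$$

### 2.3 Main Results

We use two assumptions. The constant $C_2$ is that of Theorem 1.

**B1** $\|Y-\mu\|_q\le\sigma$ for given $q>2$ and $\sigma$.

**B2** For each $j\in\mathscr M_*$ there is an integer $k_j\ge1$, not necessarily known, such that $D_j(k_j)\ge C_2\sigma\rho(k_j)$.

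**Theorem 1** There are positive constants $c_0,C_1,C_2$, depending only on $q$, with the following property. Assume B1, let $\ln n\le L\le c_0n$, and put $\gamma_n=C_1L$. Then, for every $j$:

(i) if $\|f_j(X_j)\|_2\le\sigma\sqrt{L/n}$, then $\mathsf P\{\ell_j\ge\gamma_n\}\le e^{-L}$;

(ii) if $D_j(k)\ge C_2\sigma\rho(k)$ for some $k$, then $\mathsf P\{\ell_j<\gamma_n\}\le e^{-L}$.

**Theorem 2** Under B1 and B2, with $L$ and $\gamma_n$ as in Theorem 1,
$$
\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M}_{\gamma_n}\}\ge1-se^{-L}.
$$
Moreover, the following hold.

(i) If $\|f_j(X_j)\|_2\le\sigma\sqrt{L/n}$ for all $j\notin\mathscr M_*$, then $\mathsf P\{\widehat{\mathscr M}_{\gamma_n}=\mathscr M_*\}\ge1-pe^{-L}$.

(ii) If $\mathrm{Var}\{\sum_jf_j(X_j)\}\le\lambda_*\sum_j\mathrm{Var}\{f_j(X_j)\}$, then $\mathsf P\{|\widehat{\mathscr M}_{\gamma_n}|\le\lambda_*n/L\}\ge1-pe^{-L}$.

Smoothness is one way of verifying B2.

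**Corollary 3** Assume B1. Suppose that for every $j\in\mathscr M_*$ we have $X_j\in[0,1]$ and $\mathsf E|f_j(X_j)|\ge\delta$, and that $f_j$ has Hölder smoothness $d$ with constant $H$. Suppose also that either $n\delta^{2+1/d}\ge1$, or $q\ge4$ and $d\ge9/20$. Then Theorem 2 applies whenever
$$
\ln n\le L\le c\min\{n\delta^2,\ n^2\delta^{4+1/d}\}, \tag{6}
$$
where $c$ depends only on $q,d,H,\sigma$.

For the converse, consider laws with $\boldsymbol x\in[0,1]^p$, $\mathsf EY=0$ and $\|Y\|_q\le1$. Let $\mathscr Q_0$ consist of those with $\mathsf E(Y\mid\boldsymbol x)=0$. Let $\mathscr Q_j(k,\delta)$ consist of those that satisfy (1) with $\mathscr M_*=\{j\}$, $D_j(k)\ge\delta$, and $f_l=0$ for $l\ne j$. A rule $\widehat{\mathscr M}$ is any subset of indices computed from all the data, possibly with randomization.

**Theorem 4** Let $k\ge2$, $\ln n\le L\le n$ and $\epsilon>0$. Put
$$
\delta=\begin{cases}c\,\{1\wedge\rho(k)\},& q\ge4,\\ n^{-\epsilon}\{1\wedge\rho(k)\},&2<q<4,\end{cases}
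$$
where $c>0$ is a sufficiently small constant. For $n\ge n_0(q,\epsilon)$ the following hold.

(i) If a rule satisfies $\mathsf P\{j\in\widehat{\mathscr M}\}\le e^{-L}$ throughout $\mathscr Q_0$, then $\mathsf P\{j\in\widehat{\mathscr M}\}\le1/2$ for some law in $\mathscr Q_j(k,\delta)$.

(ii) If $q\ge4$, then for every rule there is a law in $\bigcup_j\mathscr Q_j(k,\delta)$ under which
$$
\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M},\ |\widehat{\mathscr M}|\le pe^{-L}\}\le1/2 .
$$

Part (i) is the converse of Theorem 1. For $q\ge4$ and $p\ge n^2$, compare Theorem 2 at $L=2\ln p$ with part (ii) at $L=\frac12\ln p$. In these classes, only a constant factor in the signal separates exact recovery from the impossibility of reducing to $\sqrt p$ covariates. For $2<q<4$ we do not determine the factor $n^{o(1)}$, and we do not claim part (ii).

## §3. The Screening Algorithm

**Step 1:** Choose $L$, for instance $L=2\ln(p\vee n)$. Form the folds and compute the $Z_i$ and $w_i$, which are common to all covariates.

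**Step 2:** For each $j$, sort the $j$th column and form the partitions $\mathscr P_K$.

**Step 3:** Compute (3) and (4) from cumulative sums, and solve (5) for each family.

**Step 4:** Keep the covariates with $\ell_j\ge C_1L$.

Each covariate requires $O(n\ln n)$ operations and $O(\ln n)$ univariate concave maximizations. The constants in Theorem 1 have not been optimized, and we make no claim about performance in small samples.

## §4. Examples

**Example 5** Consider the setting of [1] with a centred response. There $d>1/2$, $N^{-d-1/2}\asymp n^{-\kappa}$ and $\delta\asymp N^{1/2}n^{-\kappa}$. The upper limit in (6) is of order
$$
L_*=N\min\{n^{1-2\kappa},\,n^{2-4\kappa}\}.
$$
If $\kappa<d/(2d+1)$, then $n\delta^{2+1/d}\asymp n^{1-2\kappa}\to\infty$. For every $q>2$ and large $n$ we therefore obtain
$$
\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M}_{\gamma_n}\}\ge1-s\exp(-cNn^{1-2\kappa}),
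$$
with false selections controlled for $\ln p\le c'Nn^{1-2\kappa}$. With four moments, the admissible range extends to $\kappa<(2d+1)/(4d+1)$, with exponent $cL_*$.

For comparison, [3] requires $\ln p=o(n^{1-4\kappa}N^{-3})$. The exponent in [5, Theorem 1] is at most of order $n\delta^{2+1/d}\asymp n^{1-2\kappa}$. Those papers measure the signal in $L_2$ and $L_\infty$, so this comparison is made under the $L_1$ condition of [1].

The order $L_*$ cannot be improved. In Step 1 of the proof of Theorem 4, take $t=\delta/\|\phi\|_1$ and $R=\lfloor c\delta^{-1/d}\rfloor$. The resulting laws have bounded responses, uniform covariates and the required smoothness, and the bound (13) is $O(L_*)$. By (12), no rule reduces reliably to $\sqrt p$ covariates when $\ln p\ge CL_*$.

Now take $R=1$, fix the sign, and exchange the two laws in (12). The divergence is at most $nt^2$ for $t\le1/2$. Hence a rule that discards a null covariate with probability at least $1/2$ misses an active one with probability at least $c\exp(-CNn^{1-2\kappa})$. The exponent printed in [1] can be as large as $Nn^{1-\kappa}$. It arises where inequality (8) of that paper is squared and $n^{1-\kappa}$ appears in place of $n^{1-2\kappa}$.

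**Example 6** Suppose that $f_j$ has fewer than $k$ sign changes. It may be unbounded or discontinuous. If $k\le L$, then $\mathsf E|f_j(X_j)|\ge C\sigma\sqrt{L/n}$ suffices for every $q>2$. This includes all monotone, convex and unimodal projections. For larger $k$, the second term of (2) is as follows.

| Moments | Second term of $\rho(k)$ |
|---|---|
| $q\ge6$ | $(\bar k^{4/5}/\bar n)^{5/6}$ |
| $4\le q\le6$ | $(\bar k^{4/5}/\bar n)^{1-1/q}$ |
| $2<q\le4$ | $(\bar k^{2q/(3q-2)}/\bar n)^{1-1/q}$ |

Thus, when $L=o(n)$, a signal of constant size is retained with up to $cL\bar n^{1/\alpha}$ sign changes. This number exceeds the sample size.

## §5. Proofs

In Lemmas 8–10, the scores are built from copies of a pair $(U,Z)$, where $U$ is uniform on $(0,1]$ and $\mathsf E|Z|^r\le1$. We assume $\ln n\le L\le c_0n$ with $c_0$ small. Write $f(u)=\mathsf E(Z\mid U=u)$, and let $|A|$ denote Lebesgue measure. For $I\in\mathscr P_K$ put
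$$
b=m/K,\qquad \nu(A)=\mathsf E[\min(1+Z^2,b)1(U\in A)],\qquad a_I=K\nu(I).
$$
Then $a_I\ge K|I|$, with equality when $K=m$. Empty cells have zero score and are ignored.

**Lemma 7** Let the $g_I$ be independent, with $\mathsf Eg_I=\theta_I\ge0$ and $\mathsf Eg_I^2\le(\theta_I+\beta_I)^2$, where $\beta_I\ge0$. Put $\Theta=\sum(1\wedge\theta_I)$ and $V=\sum(1\wedge\beta_I^2)$. For $\gamma>0$,
$$
\mathsf P\{\ell\ge\gamma\}\le e^{-\gamma+4\Theta+4V},\qquad \mathsf P\{\ell<\gamma\}\le e^{\gamma/2-\Theta/34+CV}.
$$

**Proof** We drop the index $I$. We have $|\psi(x)-x|\le x^2/4$ and $e^{\psi(x)}\le1+\psi(x)+x^2$. If $\theta,\beta\le1$, these give $\mathsf Ee^{\psi(g)}\le1+4\theta+4\beta^2$. Otherwise we use $e^{\psi(g)}\le e$. Since $\ell\le\{\sum\psi(g_I)\}_+$, Markov's inequality gives the first bound.

Let $v(x)=1/\{1+\psi(x)/2\}$. This function is nonincreasing, and $v(x)\le\min(2,\,1-x/2+x^2/2)$. If $\theta\le1/4$, then $\mathsf Ev(g)\le1-\theta/4+\beta^2$. If $\theta>1/4$, Chebyshev's inequality gives $\mathsf P\{g\le\theta/2\}\le64\beta^2+32\beta$, and so
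$$
\mathsf Ev(g)\le16/17+128\beta^2+64\beta\le1-1/34+C\beta^2 .
$$
Using $v\le2$ when $\beta>1$, we obtain in all cases
$$
\mathsf Ev(g)\le\exp\{-(1\wedge\theta)/34+C(1\wedge\beta^2)\}.
$$
By (5), $e^{-\ell/2}\le\prod v(g_I)$. The second bound follows. □

**Lemma 8** Let $\tau$ be a fixed atomless measure on $(0,1]$ of mass at most one. With probability at least $1-3e^{-3L}$ over $\mathscr I_1$,
$$
\sum_{I\in\mathscr P_K}\min\{1,L(1+a_I)^5\tau(I)\}\le CL\quad\text{for every }K, \tag{7}
$$
and every union of at most $\lceil L\rceil$ cells of $\mathscr P_m$ has length at most $C(\ln\bar m)/\bar m$.

**Proof** Let $\Omega=\{\sum w_i\le7m\}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathsf E\exp\{\sum(w_i-1)/\bar m\}\le e^{2L}$. Thus $\mathsf P(\Omega^c)\le e^{-4L}$. On $\Omega$, the interior of each cell of $\mathscr P_K$ carries weight at most $7b$.

Fix $K$ and change coordinates by $u\mapsto K\nu((0,u])$, so that $I$ has length $a_I$. The cells with $a_I\le4$ contribute at most $5^5L$ to (7). Every other cell contains an open dyadic interval $J$ of length $|J|>a_I/4>1$. The cell lies in the concentric interval $J^*$ of length $7|J|$, so its contribution is at most
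$$
\phi_J=\min\{1,L(1+4|J|)^5\tau(J^*)\}.
$$

Let $\mathscr F$ be a fixed family of disjoint dyadic intervals, and let $W$ be the total weight in their union. We have $1-e^{-x}\ge(1\wedge x)/2$, and $w_i\wedge b=(1+Z_i^2)\wedge b$ because $b\le\bar m$. Therefore
$$
\mathsf P\{W\le7b\,\#\mathscr F\}\le e^{7\#\mathscr F}\,\mathsf Ee^{-W/b}\le\prod_{J\in\mathscr F}e^{7-|J|/2}.
$$
The intervals $J(I)$ chosen for different cells are disjoint. Expanding $\prod_I(1+2\phi_{J(I)})$ and summing over all possible families gives
$$
\mathsf E\Big[1_\Omega\exp\sum_I\phi_{J(I)}\Big]\le\sum_{\mathscr F}\prod_{J\in\mathscr F}2\phi_Je^{7-|J|/2}\le\exp\Big(2e^7\sum_J\phi_Je^{-|J|/2}\Big)\le e^{CL}.
$$
The last step holds because $\sum_{|J|=2^l}\tau(J^*)\le7$ for each $l\ge0$. Markov's inequality now shows that (7) fails on $\Omega$ with probability at most $e^{-4L}$ for this $K$. There are at most $n\le e^L$ values of $K$.

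Finally, on $\Omega$ a cell of $\mathscr P_m$ consists of at most eight spacings of the points of $\mathscr I_1$. Put $t=8\lceil L\rceil$. Any $t$ specified spacings have total length greater than $x<1$ with probability $\mathsf P\{\mathrm{Bin}(m,x)<t\}\le e^{t-mx/2}$. There are at most $\{e(m+1)/t\}^t$ choices of spacings. With $x=C(\ln\bar m)/\bar m$, the union bound is at most $e^{-4L}$. □

**Lemma 9** Fix $\mathscr I_1$, and replace $\mathscr I_2,\mathscr I_3,\mathscr I_4$ by independent samples of Poisson$(m)$ size. Within each family the scores are then independent. Their means for (3) and (4) are, respectively,
$$
\theta_I=\frac{m^2}{\Gamma_K}\Big(\int_If\Big)^2,\qquad \theta_I=\frac{m^3}{\Gamma'_M}\int_I\bar wG^2, \tag{8}
$$
where $\bar w(u)=\mathsf E(|Z|\wedge M\mid U=u)$ and $G(u)=\int_{I\cap(0,u)}f$ for $u\in I$. Put $\tau_1(A)=\mathsf E[(1+|Z|^r)1(U\in A)]$. The hypothesis of Lemma 7 holds with
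$$
1\wedge\beta_I^2\le C\min\{1,L(1+a_I)^5\tau_1(I)\},\qquad \theta_I\le(1+a_I)^2\,m\int_If^2. \tag{9}
$$

**Proof** Independence and (8) follow from the independent increments and the mean formula of a Poisson process. Write $a=a_I$.

For (3), we have $\mathsf Eg_I^2=(\theta_I+\beta_I)^2$ with $\beta_I=m\mathsf E[Z^21(U\in I)]/\Gamma_K$. Split $\beta_I=\beta'+\beta''$ according to whether $Z^2\le b$ or $Z^2>b$. The first part satisfies
$$
\beta'^2\le KL\nu(I)^2\le2La\,\tau_1(I).
$$
Since $m\mathsf P\{Z^2>b,\,U\in I\}\le a$, Hölder's inequality gives
$$
(\beta'')^{r_0/2}\le La^{r_0/2-1}\tau_1(I).
$$
As $1<r_0/2\le2$, the first part of (9) follows. By the Cauchy–Schwarz inequality and $K\ge L$,
$$
\theta_I\le m\sqrt{KL}\,|I|\int_If^2\le am\int_If^2 .
$$

For (4), put $\bar v=\mathsf E(Z^2\mid U\in I)$. The variable $\Gamma'_M|g_I|$ is bounded by a product of three independent sums over $I$: two sums of $|Z|$ and one of $|Z|\wedge M$. A sum of a Poisson$(a)$ number of copies of $\xi$ has second moment at most $a(1+a)\mathsf E\xi^2$. Also $M^2\wedge\bar v\le M^{2h}\bar v^{1-h}$. Thus
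$$
\mathsf Eg_I^2\le\beta_I^2:=\{a(1+a)\}^3\,\bar v^{3-h}\,\bar m^{-4/r_0}.
$$
Now $(3-h)r_0/4=r/2$, and Jensen's inequality gives $\bar v^{r/2}\le m\tau_1(I)/a$. Hence $\beta_I^{r_0/2}\le L(1+a)^5\tau_1(I)$, which proves the first part of (9). The second part follows from $\bar w\le M\le\Gamma'_M$ and $G^2\le|I|\int_If^2$. □

**Lemma 10** Suppose that the length bound of Lemma 8 holds, and that $\sum_I(1\wedge\theta_I)\le C_3L$ in every family, with $\theta_I$ given by (8). Then, for all $k$ and all disjoint intervals $A_1,\ldots,A_k$,
$$
\sum_{a=1}^k\Big|\int_{A_a}f\Big|\le C\rho(k),
$$
where $C$ depends only on $q$ and $C_3$.

**Proof** Take the intervals left-open and right-closed. By adding empty intervals we may assume $k\ge L$, at the cost of a factor two in $\rho$. If $\bar k^\alpha>\bar m$, the claim follows from $\int|f|\le1$. Otherwise put $M_*=(\bar m/\bar k^\alpha)^{1/r}$, and let $M$ be the power of two in $(M_*/2,M_*]$.

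Call a cell *heavy* if $\theta_I>1$ in its quadratic family or, for $I\in\mathscr P_m$, in the cubic family with this $M$. Call the other cells *light*. Each partition has at most $2C_3L$ heavy cells. Among the light cells contained in some $A_a$, select those with no ancestor of the same kind. The sets $A_a$ then split into three kinds of pieces:

1. the selected cells;
2. subsets of heavy cells of $\mathscr P_m$;
3. at most $2k$ intervals $A_a\cap I$, where $I\in\mathscr P_m$ is light and has an endpoint of $A_a$ in its interior.

*Pieces of the first kind.* The coarsest partition has fewer than $2L$ cells. At any other level, the parent of a selected cell is heavy or has an endpoint of some $A_a$ in its interior. So at most $C(K\wedge k)$ cells are selected from $\mathscr P_K$. By (8), the light cells satisfy $\sum(\int_If)^2\le C_3L\Gamma_K/m^2$. The Cauchy–Schwarz inequality bounds the total contribution by
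$$
C\sum_K(K\wedge k)^{1/2}\Big\{\frac{(L/K)^{1/4}}{m^{1/2}}+\frac{\bar m^{1/r_0-1}}{L^{1/2}}\Big\}. \tag{10}
$$
The first terms sum geometrically to at most $C\bar k^{1/4}\bar m^{-1/2}$. If $q\ge4$, each second term is at most the corresponding first term, because $K\le m$.

If $q<4$, put $\vartheta=1/2-1/q>0$. The second terms sum to at most $C\bar k^{1/2}\bar m^{-1/2-\vartheta}\ln\bar m$. When $\bar k\le\bar m^{2\vartheta}$, this is at most $C\bar k^{1/4}\bar m^{-1/2}$. Otherwise $\ln\bar m\le C\ln\bar k$, and it is at most $C(\bar k^\alpha/\bar m)^{1-1/q}$, since $\alpha(1-1/q)>1/2$. In all cases (10) is at most $C\rho(k)$.

*Pieces of the second kind.* Their total length is at most $C(\ln\bar m)/\bar m$. By Hölder's inequality they contribute at most $C\{(\ln\bar m)/\bar m\}^{1-1/r}\le C\bar m^{-1/2}$.

*Pieces of the third kind.* Let $J$ be such a piece, and let $t>0$. On $J$ the function $G$ is absolutely continuous with derivative $f$. Thus $\int_Jf\,1(|G|\le t)$ is an increment of $(-t)\vee(G\wedge t)$, and has absolute value at most $2t$. Moreover,
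$$
|f|\le\bar w+\mathsf E\{(|Z|-M)_+\mid U\},\qquad \mathsf E(|Z|-M)_+\le M^{1-r}.
$$
By (8), these pieces contribute at most
$$
4kt+M^{1-r}+t^{-2}\sum_{I\text{ light}}\int_I\bar wG^2\le4kt+M^{1-r}+\frac{C_3L\Gamma'_M}{t^2m^3}.
$$
Choose $t^3=L\Gamma'_M/(km^3)$. The bound becomes
$$
M^{1-r}+C\big(\bar k^2M^h\bar m^{2/r_0-3}\big)^{1/3}. \tag{11}
$$
We have $\alpha(3-2/r_0)=2$ and $r(3-2/r_0)=3r-3+h$. Therefore $\bar k^2\bar m^{2/r_0-3}=M_*^{3-3r-h}$, and (11) is at most $CM_*^{1-r}\le C\rho(k)$. □

**Proof of Theorem 1** Chebyshev's inequality within each group, followed by Hoeffding's inequality across groups, gives
$$
|\hat\mu-\mu|\le C\sigma\bar m^{-1/2}\le\sigma
$$
with probability at least $1-e^{-2L}$, provided $c_0$ is small. Condition on such a value of $\hat\mu$. Then $\mathsf E|Z|^r\le1$.

Let $F_j$ be the distribution function of $X_j$, and let $\xi$ be the tie-breaking label. The variable
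$$
U=F_j(X_j-)+\xi\{F_j(X_j)-F_j(X_j-)\}
$$
is uniform. Almost surely it gives the same ordering of the sample, and $X_j=F_j^{-1}(U)$. Consequently
$$
f(u)=\{f_j(F_j^{-1}(u))+\mu-\hat\mu\}/(2\sigma),
$$
and intervals for $X_j$ correspond to intervals for $U$.

The actual folds $\mathscr I_2,\mathscr I_3,\mathscr I_4$ are the Poisson samples of Lemma 9 conditioned to have size $m$. That event has probability at least $(e\sqrt m)^{-3}\ge e^{-2L}$. A probability bound for the Poisson samples therefore transfers after multiplication by $e^{2L}$.

(i) Here $\int f^2\le C/\bar m$. The measure $\tau_1(A)+\bar m\int_Af^2$ has mass at most $C$, and we apply Lemma 8 to its normalization. By (9), $\Theta+V\le CL$ in every family. For $C_1$ large, Lemma 7 bounds the Poisson probability of $\{\ell\ge C_1L\}$ by $e^{-5L}$. There are at most $n\le e^L$ families. The total error probability is at most $2e^{-2L}+3e^{-3L}\le e^{-L}$.

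(ii) Apply Lemma 8 to $\tau_1/2$, so that $V\le CL$ in every family. By Lemma 7, we can choose $C_3$ so that $\Theta>C_3L$ implies a Poisson probability at most $e^{-4L}$ for $\{\ell<C_1L\}$. The supremum of $\sum_a|\int_{A_a}f|$ over $k$ disjoint intervals is at least
$$
D_j(k)/(2\sigma)-C\bar m^{-1/2}\ge(C_2/2-C)\rho(k).
$$
For $C_2$ large, Lemma 10 shows that some family has $\Theta>C_3L$. This family is determined by $\mathscr I_0$ and $\mathscr I_1$. The total error probability is again at most $e^{-L}$. □

**Proof of Theorem 2** The first assertion and (i) follow from Theorem 1 by union bounds. For (ii), put $S=\sum_j\|f_j(X_j)\|_2^2$. Then
$$
S=\mathrm{Cov}\Big\{Y,\sum_jf_j(X_j)\Big\}\le\sigma(\lambda_*S)^{1/2},
$$
so $S\le\lambda_*\sigma^2$. Hence at most $\lambda_*n/L$ indices violate the hypothesis of Theorem 1(i). A union bound over the remaining indices finishes the proof. □

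**Proof of Corollary 3** Constants here may depend on $q,d,H,\sigma$. Note that $\delta\le\sigma$. On each of $R$ equal subintervals, $f_j$ is within $HR^{-d}$ of a polynomial of degree less than $d$. Cutting further at the sign changes of these polynomials gives
$$
D_j(\lceil d\rceil R)\ge\mathsf E|f_j(X_j)|-2HR^{-d}.
$$
Thus $D_j(k)\ge\delta/2$ for some $k\le C\delta^{-1/d}$. Under (6), the first term of $\rho(k)$ is at most $Cc^{1/4}\delta$.

If $n\delta^{2+1/d}\ge1$, then $k\le Cn\delta^2$. Since $\alpha<1$,
$$
\bar k^\alpha/\bar n=\max(L,k^\alpha L^{1-\alpha})/n\le Cc^{1-\alpha}\delta^2,
$$
and we use $1-1/r>1/2$. If instead $q\ge4$ and $d\ge9/20$, then
$$
\bar k^{4/5}/\bar n\le Cc^{1/2}\delta^2\bar k^{3/10}\le Cc^{1/2}\delta^{4/3},
$$
and we use $1-1/r\ge3/4$. In both cases $C_2\sigma\rho(k)\le\delta/2$ and $L\le c_0n$ when $c$ is small. □

The lower bound needs three further lemmas. In the first two steps of its proof we also use the following fact. For $0\le\varphi\le1$,
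$$
\mathsf E_Q\varphi\le2e^{-L}\quad\Longrightarrow\quad \mathsf E_P\varphi\le\{\mathrm{KL}(P\|Q)+\ln3\}/L. \tag{12}
$$
This follows from the entropy inequality $L\mathsf E_P\varphi\le\mathrm{KL}(P\|Q)+\ln\mathsf E_Qe^{L\varphi}$.

By the *reduced data* we mean the responses together with the ranks, within each column, of the rows with nonzero response.

**Lemma 11** Let the responses lie in a fixed finite set, and let $\varphi_1,\ldots,\varphi_p$ be $[0,1]$-valued functions of the data. There are functions $\tilde\varphi_j\ge0$ of the reduced data with the following property. For every $D$ there are $D$-point sets $T_1,\ldots,T_p\subset(0,1)$ such that
$$
\tilde\varphi_j\le\varphi_j\le\tilde\varphi_j+0.01
$$
on every data set in which the rows with $Y_i=0$ have $\boldsymbol x_i=0$, and the other rows have distinct entries from $T_l$ in each column $l$.

**Proof** Ramsey's theorem [18] states that a finite colouring of the subsets of a given finite size of an infinite set is constant on the subsets of some infinite subset.

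Let $n'\le n$. Divide a set of $n'p$ rationals in $(0,1)$ into $p$ consecutive blocks of size $n'$. These blocks turn any reduced data set with $n'$ nonzero responses into a full data set. Colour the set of rationals by the finite table of all resulting values $\lfloor100\varphi_j\rfloor/100$. Apply Ramsey's theorem successively for $n'=1,\ldots,n$. The constant tables define the $\tilde\varphi_j$. For $T_1,\ldots,T_p$, take $pD$ points of the final infinite set and divide them into consecutive blocks. □

**Lemma 12** Divide $(0,1]$ into $R$ equal slots, each independently active with probability $\eta$. On an active slot, let $g$ equal an independent fair sign on the left half and the opposite sign on the right half. Elsewhere let $g=0$. Draw $n$ uniform points $U_i$, and signs with conditional means $g(U_i)$. Let $W$ list the signs in increasing order of the $U_i$. If $R\ge2n$ or $\eta=1$, the Kullback–Leibler divergence of $W$ from $n$ fair signs is at most $C\eta^2n^5/R^4$.

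**Proof** If $\eta=1$ and $R<2n$, the trivial bound $n\ln2$ suffices. So let $R\ge2n$.

The occupied slots cut $W$ into words. A *configuration* lists the lengths $n_1,\ldots,n_v$ of the words and their activity labels $e_1,\ldots,e_v$. Its probability is
$$
\binom Rv\frac{n!}{R^n}\prod_{a=1}^v\frac{\eta^{e_a}(1-\eta)^{1-e_a}}{n_a!}.
$$
Given the configuration, the words are independent. Call a word *special* if it is active and has length at least three. Every other word consists of independent fair signs. For an active word of length two, this holds because its two points lie in the same half with probability $1/2$.

Fix $t\ge3$ consecutive positions, and consider a configuration in which they form a special word. Replace that word by $t$ words of length one, summing over their labels. The ratio of the old probability to the new one is
$$
\frac\eta{t!}\binom Rv\Big/\binom R{v+t-1}\le\frac\eta{t!}\Big(\frac{2n}R\Big)^{t-1}.
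$$
The conditional probability of any value of $W$ falls by a factor of at most $2^t$. Different configurations have disjoint sets of replacements. Hence, given $W$, these positions form a special word with probability at most $\eta2^t(2n/R)^{t-1}/t!$.

Summing over the sets of positions that contain $i$ gives
$$
|\mathsf E(W_i\mid W_1,\ldots,W_{i-1})|\le\eta\sum_{t\ge3}\frac{t2^t}{t!}\Big(\frac{2n}R\Big)^{t-1}\le C\eta(n/R)^2 .
$$
A sign with mean $x$ has divergence at most $x^2$ from a fair sign. The chain rule completes the proof. □

For $q<4$ we use null laws that are themselves strongly heteroscedastic. A *type* is a finitely supported finite measure $\Lambda$ on $\{y:|y|\ge1\}$. Its *drift* is $\int y\,d\Lambda$, and its *cost* is $\int|y|^qd\Lambda$. We write $\|\cdot\|$ for the total variation norm of a measure and $e_y$ for the unit mass at $y$. A *Poisson list* with intensity $\Lambda$ consists of a Poisson$(\|\Lambda\|)$ number of independent draws from $\Lambda/\|\Lambda\|$.

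Let $F(\Lambda)$ be the law of the word formed by one such list, followed by an independent one with all signs reversed. For a finitely supported signed measure $\pi$ on types, put $F(\pi)=\int F(\Lambda)\,d\pi(\Lambda)$. The $o(1)$ terms below are uniform in $L$ and $x$.

**Lemma 13** Let $2<q<4$, $\ln n\le L\le n$ and $1\le x\le\bar n^{1/\alpha}$. Put $\lambda=x^{\alpha-1}$ and $z=xL/4$. There are finitely supported measures $\pi,\pi'\ge0$ on types, and a number $W\le n^{o(1)}x^\alpha$, such that:

(a) $\pi$ gives mass at least $z$ to $\{\lambda e_1,\lambda e_{-1}\}$, and $\pi'$ is carried by types of zero drift;

(b) under either measure, each type has cost at most $W$, and the integral of the cost is at most $LW$;

(c) $\|\{F(\pi)-F(\pi')\}_+\|=o(1)$ and $\|\pi'\|\le\|\pi\|+3L/40+o(1)$.

**Proof** Put $T=\lceil\ln n\rceil$, $A=16T^7$ and $B=\exp\sqrt{\ln n}$.

*Interpolation.* Let $\Lambda'$ be a type of mass one. The law $F(\Lambda+\theta\Lambda')$ is the image of the Poisson$(2\theta)$ law under a Markov kernel that does not depend on $\theta$. The kernel inserts the given number of additional letters. Thus the $T$th derivative in $\theta$ has norm at most $4^T$. On $[0,1]$, the law is therefore within $4^T/T!$ of its Taylor polynomial at zero of degree $T-1$.

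This error is smaller than every power of $1/n$. All masses below are bounded by a fixed power of $n$. We write $\approx$ for equality up to the resulting errors, whose total norm is $o(1)$.

Let $\theta_1,\ldots,\theta_T$ be the Chebyshev nodes of $[0,1]$. Their Lagrange polynomials $l_i$ satisfy $\|l_i\|_\infty\le2$. Markov's inequality, $\|P'\|_\infty\le2(\deg P)^2\|P\|_\infty$ on $[0,1]$, shows that $\sum_i\|l_i''\|_\infty$ and $\sum_i\|l_i'''\|_\infty$ are at most $A$.

*Initial step.* Let $\pi_0$ put mass $z/2$ on each of $\lambda e_1$ and $\lambda e_{-1}$. Let $\pi_0'$ put mass $z$ on $\lambda(e_1+e_{-1})/2$. Then $F(\pi_0)-F(\pi_0')=zH(\lambda)$, where
$$
H(\theta)=\tfrac12F(\theta e_1)+\tfrac12F(\theta e_{-1})-F\big(\theta(e_1+e_{-1})/2\big).
$$
As in Lemma 12, $H(\theta)$ vanishes on words of length at most two. Its Taylor polynomial therefore has no terms of degree below three. Interpolating that polynomial gives
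$$
H(\lambda)\approx\sum_i\big\{l_i(\lambda)-l_i(0)-\lambda l_i'(0)-\tfrac12\lambda^2l_i''(0)\big\}H(\theta_i).
$$
Hence $F(\pi_0)-F(\pi'_0)\approx F(\zeta_0)$ for a signed measure with $\|\zeta_0\|\le Az\lambda^3$. Its types have absolute drift and cost at most one.

*Inductive step.* Suppose that $F(\pi_l)-F(\pi_l')\approx F(\zeta_l)$, and that the types of $\zeta_l$ have absolute drift at most $B^l$ and cost at most $2B^{lq}$. For a type $\Lambda$ charged by $\zeta_l^+$, put $\Lambda_\theta=\Lambda+\theta e_y$, where $|y|=B^{l+1}$ and the sign of $y$ is opposite to that of the drift. Then $\Lambda_u$ has zero drift for some $u=u(\Lambda)\in[0,1/B]$.

To form $\pi_{l+1}$, add to $\pi_l$ the measure $\zeta_l^-$, and mass $\zeta_l^+(\Lambda)$ at each $\Lambda_{2u}$. To form $\pi'_{l+1}$, add to $\pi_l'$ mass $2\zeta_l^+(\Lambda)$ at each $\Lambda_u$. Then
$$
\begin{aligned}
F(\pi_{l+1})-F(\pi'_{l+1})&\approx\sum_\Lambda\zeta_l^+(\Lambda)\{F(\Lambda_0)-2F(\Lambda_u)+F(\Lambda_{2u})\}\\
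&\approx\sum_\Lambda\zeta_l^+(\Lambda)\sum_i\{l_i(0)-2l_i(u)+l_i(2u)\}F(\Lambda_{\theta_i}).
\end{aligned}
$$
The last line defines $\zeta_{l+1}$, and $\|\zeta_{l+1}\|\le AB^{-2}\|\zeta_l\|$. Every $\Lambda_\theta$ with $0\le\theta\le1$ has absolute drift at most $B^{l+1}$ and cost at most $2B^{(l+1)q}$. So the induction continues.

*Final step.* Let $J$ be the first integer with $Ax\lambda^3(A/B^2)^J\le1/10$. Then $\|\zeta_J\|\le L/40$. Put $\pi=\pi_J$, and obtain $\pi'$ from $\pi_J'$ by adding mass $2\zeta_J^+(\Lambda)$ at each $\Lambda_u$. Since
$$
F(\Lambda)\le e^{2u}F(\Lambda_u)\le2F(\Lambda_u),
$$
the first part of (c) holds. Comparing total masses gives $\|\pi'\|\le\|\pi\|+3\|\zeta_J\|+o(1)$, which is the second part. Property (a) holds by construction.

For (b), note that $J=O(\sqrt{\ln n})$, so $A^J$ and $B$ are both $n^{o(1)}$. Also $x\lambda^3=x^{2\alpha/q}$. The minimality of $J$ gives $B^{qJ}\le n^{o(1)}x^\alpha$, which bounds each individual cost as required. The integrated cost is at most
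$$
z\lambda+C\sum_{l\le J}\|\zeta_l\|B^{(l+1)q}\le Lx^\alpha+n^{o(1)}Lx^{2\alpha/q}B^{(q-2)J}\le n^{o(1)}Lx^\alpha .\qquad\square
$$

**Proof of Theorem 4** It suffices to treat the larger of the two terms in (2), capped at one. For (i), let $\varphi_j$ be the conditional probability, given the data, that $j\in\widehat{\mathscr M}$. For (ii), let it be the conditional probability that $j\in\widehat{\mathscr M}$ and $|\widehat{\mathscr M}|\le pe^{-L}$. In the second case $\sum_j\varphi_j\le pe^{-L}$, so under any law some $\varphi_j$ has mean at most $e^{-L}$.

*Step 1: the first term.* Fix a smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$, integral zero and one sign change. For $0<t\le1/2$ and independent fair signs $\xi_a$, put
$$
g(u)=t\sum_{a=0}^{R-1}\xi_a\phi(Ru-a).
$$
Let $\boldsymbol x$ be uniform on $[0,1]^p$, and let $Y=\pm1$ have conditional mean $g(X_j)$. Let $P$ be the law of the sample averaged over the signs, and let $Q$ be its law for $g=0$.

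By convexity, $\mathrm{KL}(P\|Q)\le nt^2$. Also,
$$
1+\chi^2(P\|Q)=\mathsf E\Big(1+\frac{t^2\|\phi\|_2^2}R\sum_a\xi_a\Big)^n\le\exp\{n^2t^4/(2R)\}.
$$
Therefore
$$
\mathrm{KL}(P\|Q)\le\min\{nt^2,\ n^2t^4/R\}. \tag{13}
$$
Take $R=\lfloor k/2\rfloor$ and $t=c(1\wedge\bar k^{1/4}\bar n^{-1/2})$. Every law in the mixture lies in $\mathscr Q_j(k,t\|\phi\|_1)$, and (13) is at most $L/10$ for small $c$. Both assertions follow from (12).

From now on the second term of (2) is the larger one. In particular $k>L$.

*Step 2: the second term for $q\ge4$.* Draw $g$ as in Lemma 12. Let $U_1,\ldots,U_p$ be independent and uniform, and let $\xi=\pm1$ have conditional mean $g(U_j)$. Let $\Delta$ be an independent Bernoulli$(\vartheta)$ variable. Put
$$
Y=\vartheta^{-1/q}\Delta\xi,\qquad X_l=\Delta\,t_{l,\lceil DU_l\rceil},
$$
where $t_{l,1}<\cdots<t_{l,D}$ are the points of $T_l$ in Lemma 11. Take $D$ to be a multiple of $2R$, so large that ties among the nonzero entries of a column occur with total probability at most $e^{-L}$.

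For each $g$, we have $\|Y\|_q=1$ and $\mathsf EY=0$, and $\mathsf E(Y\mid\boldsymbol x)$ depends only on $X_j$. Since $\int g=0$, we also have $f_l=0$ for $l\ne j$. The choice $g=0$ gives a law in $\mathscr Q_0$.

Let $P$ and $Q$ be the laws of the reduced data, with ranks computed from the $U_l$, under the mixture and under $g=0$. Condition on the set of $n'$ rows with $\Delta=1$. Under both laws the rank vectors are independent and uniform, and they are independent of the signs listed in the order of $U_j$. Thus Lemma 12 gives
$$
\mathrm{KL}(P\|Q)\le C\eta^2\,\mathsf E(n'^5)/R^4,\qquad n'\sim\mathrm{Bin}(n,\vartheta), \tag{14}
$$
provided $\eta=1$ or $R\ge2n$.

For $4\le q<6$, take $\eta=1$, $R=\lfloor k/2\rfloor$ and $\vartheta=c(1\wedge\bar k^{4/5}/\bar n)$. Then $D_j(k)=\vartheta^{1-1/q}$. For large $n$ we have $n\vartheta\ge cL\ge1$, so (14) is at most $C(n\vartheta)^5/k^4\le Cc^5L$.

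For $q\ge6$, take $\vartheta=1$, $\eta=c(1\wedge\bar k^{2/3}\bar n^{-5/6})$ and $R=\lceil k/(8\eta)\rceil$. Since the second term of (2) dominates, $\bar k\ge\bar n^{4/5}$. Hence $\eta\le ck/n$ and $R\ge2n$, and (14) is at most $Cc^6L$. With probability $1-o(1)$, the number of active slots lies in $[k/16,k/2]$. On this event $D_j(k)\ge\eta/4$.

In both cases $\mathrm{KL}(P\|Q)\le L/10$ for small $c$. Lemma 11 gives $\mathsf E_Q\tilde\varphi_j\le2e^{-L}$, for the given $j$ in (i) and for some $j$ in (ii). By (12), the mean of $\varphi_j$ under the mixture is at most $0.11+o(1)$. The mixture gives probability $1-o(1)$ to $\mathscr Q_j(k,\delta)$, so both assertions follow.

*Step 3: the second term for $2<q<4$.* Set every column other than the $j$th to zero. Apply Lemma 13 with $x=\bar k\wedge\bar n^{1/\alpha}$, and put $y_0=\{n/(3LW)\}^{1/q}$.

Draw a Poisson list $\Lambda_1,\ldots,\Lambda_v$ of types, with intensity $\pi$ or $\pi'$. Given the list, define a finite measure for $(U,Y)$ as the sum of the following parts:

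- mass $2n$ at $(0,0)$;
- for each $a$, Lebesgue measure on $(2a-2,2a-1]$ times the image of $\Lambda_a$ under $y\mapsto y_0y$;
- for each $a$, Lebesgue measure on $(2a-1,2a]$ times the image of $\Lambda_a$ under $y\mapsto-y_0y$.

Normalize this measure by its total mass $n_*=2n+2\sum_a\|\Lambda_a\|$. Obtain $X_j$ by dividing the unit intervals into equal parts and mapping the parts, in order, into a set supplied by the one-column case of Lemma 11. Put $X_j=0$ when $U=0$. Take the division so fine that ties among nonzero entries have probability at most $e^{-L}$.

We always have $\mathsf EY=0$. For lists drawn from $\pi'$, also $\mathsf E(Y\mid\boldsymbol x)=0$. By Lemma 13(b) and the exponential formula for Poisson sums, the total cost of the list exceeds $3LW$ with probability at most $e^{-3L}e^{2L}=e^{-L}$. Outside this event,
$$
\mathsf E|Y|^q\le1,\qquad n_*\le2n+6LW\le n^{1+o(1)}.
$$
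Under $\pi$, with probability $1-o(1)$, at least $\lceil z/2\rceil$ of the types equal $\lambda e_1$ or $\lambda e_{-1}$. Since $2\lceil z/2\rceil\le k$, we then have
$$
D_j(k)\ge z\lambda y_0/n_*\ge n^{-o(1)}(x^\alpha/\bar n)^{1-1/q}\ge\delta .
$$
Thus the law lies in $\mathscr Q_j(k,\delta)$ with probability $1-o(1)$ under $\pi$. It lies in $\mathscr Q_0$ with probability at least $1-e^{-L}$ under $\pi'$.

Now draw a Poisson$(n_*)$ number of copies of $(U,Y)$. If there are at least $n$, let $\Phi$ be $\tilde\varphi_j$ evaluated on $n$ of them, chosen and ordered at random. Otherwise let $\Phi=0$; this case has probability $o(1)$. Under $\pi'$, the hypothesis on the rule gives $\mathsf E_{\pi'}\Phi\le3e^{-L}$.

The sample consists of an independent Poisson$(2n)$ number of zeros, and one word with law $F(\Lambda_a)$ for each $a$. Since $\tilde\varphi_j$ uses only ranks, $\Phi$ is the same randomized function of the list of words under both priors. That list is a Poisson list with intensity $F(\pi)$ or $F(\pi')$.

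Put $\chi=F(\pi)\wedge F(\pi')$. By Lemma 13(c), the Poisson lists with intensities $F(\pi)$ and $\chi$ are at total variation distance $o(1)$. A Poisson list with intensity $\chi$ equals $(w_1,\ldots,w_v)$ with probability $e^{-\|\chi\|}\prod_a\chi(w_a)/v!$. This is at most $e^{\|\pi'\|-\|\chi\|}$ times the corresponding probability for $F(\pi')$. By Lemma 13(c) again,
$$
\mathsf E_\pi\Phi\le o(1)+e^{L/10}\,\mathsf E_{\pi'}\Phi=o(1).
$$
The mean of $\varphi_j$ under the alternative mixture is therefore at most $0.01+o(1)$. Hence some law in $\mathscr Q_j(k,\delta)$ has $\mathsf P\{j\in\widehat{\mathscr M}\}\le1/2$, which proves (i). □
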